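# The Computational Price of Approximately Monotone Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In soft label PU learning, a ranker is trained on labels whose conditional mean is within $\epsilon$ of an increasing function of the true positive probability. Maximizing the soft-label AUC is known to lose only $O(\epsilon^2)$ in true AUC. However, this guarantee ignores computation. In this paper, we show that efficient learners lose at first order, and we determine the coefficient exactly. Suppose that the optimal ranking is linear, with an arbitrary link and an arbitrary feature distribution, and that the law of the positive probability is close to a distribution $F$ with bounded density. We give a polynomial-time method whose AUC gap is at most $(\Gamma(F)+o(1))\,\epsilon/(\pi(1-\pi)C_h)$. Here $\pi$ is the class prior, $C_h$ is a lower bound on the slope of the labeling function, and $\Gamma(F)\in[1/2,1]$ is given by a one-dimensional variational formula. Assuming subexponential hardness of continuous LWE, we then show that for every such $F$, no polynomial-time learner has a smaller coefficient. On the same problems, polynomially many samples suffice for a gap of $O(\epsilon^2)$.

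## 1. Introduction

Positive-unlabeled (PU) learning builds a classifier from data in which no example is known to be negative. Lei, Zhao, Deng and Cheng [1] proposed giving each example a soft label $S\in[0,1]$ derived from domain knowledge, and comparing models through a soft-label version of the AUC, written $AUC_{SPU}$. Such labels come from rough rules, so their conditional mean is at best approximately increasing in the true positive probability. The most general theorem of [1] says that this does little harm. If monotonicity fails by at most $\epsilon$, the maximizer of $AUC_{SPU}$ loses only $O(\epsilon^2)$ in true AUC.

However, the theorem concerns an exact maximizer. The training method of [1] approaches this maximizer as the sample and the model grow, with no bound on their size. This leaves a basic question open: how much does an imperfect soft label cost a learner that must run in polynomial time?

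In this paper, we answer the question when the optimal ranking is linear in the features. The link between the linear score and the positive probability may be any nondecreasing function, and no margin, norm or moment bound is imposed. Under a standard cryptographic assumption, the best AUC gap that can be guaranteed in polynomial time is, to leading order,

$$
\frac{\Gamma(F)}{\pi(1-\pi)C_h}\,\epsilon .
$$

The coefficient depends on the distribution $F$ of the positive probability, which is equivalent to specifying the class prior and the optimal ROC curve. For example, if $F$ is uniform, the gap is $2\epsilon/C_h$ to leading order, while exhaustive search achieves $O(\epsilon^2)$.

Our contributions are the following.

- We introduce the coefficient $\Gamma(F)$, show that it lies in $[1/2,1]$, and evaluate it in closed form whenever $F$ has a nonincreasing density.
- We give one polynomial-time method that attains this coefficient for every $F$. It is not told $F$, the class prior, the link or the labeling function.
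- We prove a matching lower bound for every $F$. It applies to all efficient learners, whatever kind of model they output.

## 2. Related Work

**Ranking under order-preserving label noise.** When positives are labeled completely at random, the observed labels preserve the optimal ranking [2]. The same holds for several instance-dependent mechanisms [3, 4], and recent work treats confidence scores distorted by an unknown increasing map [5, 6]. The closest result to ours is Theorem 4 of [1], which allows the order to be violated. It is a population statement and does not consider running time.

**Learning with a monotone link.** Efficient algorithms are known for Lipschitz links with bounded weights [7, 8], and were applied to noisy labels in [3]. Under misspecification, the guarantee of [9] degrades with the norm of the weights, and the constant-factor guarantee of [10] requires Gaussian features. Chen et al. [11] study classification under a misspecified generalized linear model with a known link. None of these works identifies the AUC attainable in polynomial time.

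Our algorithm combines two existing ideas. The first is to correct a predictor on its own level sets, as in Kalai's regression graphs [7] and in multicalibration [12]. Kalai also exploited the correlation between a monotone function and its argument. The second is to rescale the data so that no direction is dominated by a few points, as in outlier removal [13], Forster decompositions [14], robust scatter estimation [15] and leverage-reducing reweighting [16].

**Hardness under bounded noise.** Halfspaces with Massart noise can be learned efficiently up to the noise bound [17]. Lower bounds are known for statistical query algorithms [18, 19] and, up to a constant factor, under LWE [20]. Our Lemma 2 follows the plan of [18, 20]: mix hidden periodic distributions with slightly different periods, remove the boundary regions, and pass to monomial features. As in [21], we start from continuous LWE [22]. We prove the lemma in full because we cannot afford to lose a constant factor.

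**Our position.** The bounded-noise lower bounds concern a target with two values. The second-order guarantee of [1] concerns a positive probability that is spread over many values, each carrying little mass. The new problem is to decide which of these values can be made hard simultaneously by one linear score. We solve it from both sides, and the answer is $\Gamma(F)$.

## 3. Problem Statement

Let $(X_i,Y_i,S_i)$, $i=1,\dots,N$, be independent copies of $(X,Y,S)$, with $X\in\mathbb R^d$, $Y\in\{0,1\}$ and $S\in[0,1]$. The learner sees only $(X_i,S_i)$. Write

$$
\eta(x)=\mathbb P(Y=1\mid X=x),\qquad m(x)=\mathbb E[S\mid X=x],\qquad \pi=\mathbb P(Y=1)\in(0,1).
$$

A prime denotes an independent copy, and we abbreviate $\eta=\eta(X)$ and $\eta'=\eta(X')$. For a score $g$, let $r_g=I(g(X)<g(X'))+\frac12I(g(X)=g(X'))$. The true metric and the soft-label metric of [1] are

$$
AUC(g)=1-\frac{\mathbb E[Y(1-Y')r_g]}{\pi(1-\pi)},\qquad
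AUC_{SPU}(g)=1-\frac{\mathbb E[S(1-S')r_g]}{\mathbb E[S]\,\mathbb E[1-S]}.
$$

Let $AUC^*$ be the maximum of $AUC$ over all scores. Exchanging the two copies gives the standard identity [23]

$$
AUC^*-AUC(g)=\frac{L(g)}{\pi(1-\pi)},\qquad L(g):=\mathbb E[(\eta-\eta')_+\,r_g]. \tag{1}
$$

We make three assumptions on the data.

**Assumption 1 (Linear optimal ranking).** There are $w\in\mathbb R^d$ and a nondecreasing $\psi:\mathbb R\to[0,1]$ with $\eta(x)=\psi(w\cdot x)$.

**Assumption 2 (Noisy monotonic expected label [1]).** There is $h:[0,1]\to[0,1]$ such that $h(t)-h(s)\ge C_h(t-s)$ for $s\le t$, and $|m(X)-h(\eta(X))|\le\epsilon$ almost surely. Here $0<C_h\le1$.

**Assumption 3 (Distribution of the positive probability).** For a distribution function $F$ on $[0,1]$ with density at most $M$, and a constant $B$,

$$
\sup_t|\mathbb P(\eta\le t)-F(t)|\le B\epsilon .
$$

The density condition of [1] is the case $B=0$. Some tolerance is needed here, because features with finitely many bits give $\eta$ a discrete law.

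In statements about computation, the observations are rational. A learner is *efficient* if its running time is polynomial in $d$ and the bit length of the observations, and its output score can be evaluated in polynomial time.

We now define the coefficient. For $\theta,v\in[0,1]$, let

$$
G(\theta,v)=\int_0^1\big|F(\theta+s(v-\theta))-F(\theta)\big|\,ds .
$$

By Fubini's theorem,

$$
|v-\theta|\,G(\theta,v)=\int_{t\text{ between }\theta\text{ and }v}|v-t|\,dF(t). \tag{2}
$$

The right side is the loss caused by an example with positive probability $v$ that is ranked as though its probability were $\theta$.

Divide $(0,1]$ into $J$ equal *blocks*. A *plan* is formed recursively, starting from the run of all $J$ blocks. Given a run of consecutive blocks covering $(s,t]$, select one block and give it a *target*, either $s$ or $t$. Then do the same for the run on its left and the run on its right. If $v(\theta)$ is the target of the block containing $\theta$, the *value* of the plan is $\int G(\theta,v(\theta))\,dF(\theta)$. Let $V_J$ be the largest value, which is the solution of a dynamic program over runs, and set

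$$
\Gamma(F)=2\sup_{J\ge1}V_J .
$$

The first theorem describes the range of this quantity.

**Theorem 1.** *For every $F$ with bounded density, $\frac12\le\Gamma(F)\le1$. If the density is nonincreasing on $[0,1]$, then, for independent $U,U'\sim F$,*

$$
\Gamma(F)=\mathbb E\left[\frac{1-\max(U,U')}{1-\min(U,U')}\right]. \tag{3}
$$

For $F(t)=1-(1-t)^k$ with $k\ge1$, formula (3) gives $\Gamma(F)=k/(k+1)$. Thus neither end of the range can be improved.

## 4. Analysis of the AUC Gap

We consider learners with unlimited time, then efficient learners, and finally the matching lower bound.

### 4.1. Under Unlimited Computation

The following finite-sample form of Theorem 4 of [1] is our benchmark.

**Theorem 2.** *Under Assumptions 1–3, let $\hat g$ maximize the empirical $AUC_{SPU}$ over linear scores, that is, minimize $\sum_{i,j}S_i(1-S_j)r_g(X_i,X_j)$. With probability at least $0.9$,*

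$$
AUC^*-AUC(\hat g)\le\frac{(16M/C_h+4B)\,\epsilon^2+O\big(\sqrt{d\log N/N}\big)}{\pi(1-\pi)C_h}.
$$

So a sample of size nearly linear in $d$ contains enough information for a second-order gap.

### 4.2. Under Polynomial Time

**Theorem 3.** *Given a rational $\delta\in(0,1/2)$, the method of Section 5 uses $N=\mathrm{poly}(d,1/\delta)$ samples and runs in time polynomial in $1/\delta$ and the input length. With probability at least $0.9$, its output $f$ satisfies the following.*

*(1) Under Assumptions 1 and 2,*

$$
AUC^*-AUC(f)\le\frac{5\epsilon+11\delta}{\pi(1-\pi)C_h}.
$$

*(2) Under Assumptions 1–3, if $\delta\le\epsilon^2$, then*

$$
AUC^*-AUC(f)\le\frac{(\Gamma(F)+o(1))\,\epsilon}{\pi(1-\pi)C_h}.
$$

*The term $o(1)$ depends only on $\epsilon,M,B,C_h$ and tends to zero with $\epsilon$. In particular, it is uniform in the dimension.*

### 4.3. Under Hardness of Continuous LWE

**Assumption 4 (Continuous LWE).** Let $\mathbf s$ be a uniformly random unit vector in $\mathbb R^n$. Consider independent samples $(\mathbf g,t)$ with $\mathbf g\sim\mathcal N(0,I_n)$. In the *planted* case,

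$$
t=2\sqrt n\,\langle\mathbf s,\mathbf g\rangle+e \pmod 1,\qquad e\sim\mathcal N(0,n^{-6}).
$$

In the *null* case, $t$ is uniform on $[0,1)$ and independent of $\mathbf g$. No algorithm with running time $2^{O(\sqrt n\log n)}$ distinguishes the two cases with advantage $1/2$ for all large $n$.

This problem was introduced in [22], with a quantum reduction from approximating worst-case lattice problems within polynomial factors. The best known algorithms for those problems take time $2^{\Omega(n)}$. Subexponential hardness of continuous LWE is also the basis of [21].

**Theorem 4.** *Suppose that Assumption 4 holds. For every $F$ with bounded density, every $C_h\in(0,1]$ and every $\zeta\in(0,1/2)$, there are $B$ and $\epsilon_0>0$ with the following property. For each fixed $\epsilon\in(0,\epsilon_0)$, no efficient learner achieves*

$$
AUC^*-AUC(f)\le\frac{(\Gamma(F)-\zeta)\,\epsilon}{\pi(1-\pi)C_h}
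$$

*with probability $2/3$ on all distributions satisfying Assumptions 1–3. This holds even if the learner knows $F$, $\epsilon$ and the function $h$, which may be taken linear. If $C_h<1$, it also holds for ordinary PU labels, where $S\in\{0,1\}$ and $S\le Y$.*

The definition of $\Gamma$ can be read from the proof. Among examples that appear to have probability $\theta$, the expected soft label may vary over a range of width $2\epsilon$. This slack can hide a fraction of about $2\epsilon/(C_h|v-\theta|)$ of examples whose true probability is $v$. By (2), they cost $2\epsilon\,G(\theta,v)/C_h$. To hide them, the examples at level $\theta$ must occupy a longer stretch of the axis $w\cdot x$ than the levels between $\theta$ and $v$. Two levels therefore cannot each hide examples beyond the other. Plans describe the choices that remain.

In summary, Theorems 3 and 4 identify the optimal first-order coefficient over $O(\epsilon)$-neighborhoods of each $F$. Since $B$ does not depend on $\epsilon$, Theorem 2 gives a gap of $O(\epsilon^2)$ on the same distributions. The entire first-order loss is thus computational.

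## 5. Learning Methods

The method adjusts a score until the soft labels have almost no linear trend within any of its large level sets. A few distant points can mask such a trend, so the features are first rescaled and clipped. Put $D=d+1$ and $\bar x=(x,1)$.

**Lemma 1.** *Given $x_1,\dots,x_n\in\mathbb Q^d$ and a rational $\delta\in(0,1/2)$, one can compute a subspace $W\subseteq\mathbb R^D$, a rational matrix $A$ with at most $D$ rows that is injective on $W$, and a rational $\rho^2>0$, with the following properties. Define*

$$
\omega(x)=\frac{I(\bar x\in W)}{\max(1,\|A\bar x\|/\rho)},\qquad \phi(x)=\frac{\omega(x)A\bar x}{\rho},
$$

*so that $\|\phi(x)\|\le1$. Then:*

*(a) $\omega(x_i)=1$ for at least $(1-\delta)n$ indices;*

*(b) $\sum_i\langle y,\phi(x_i)\rangle^2\ge\gamma n\|y\|^2$ for every $y$, where $\gamma=\delta/(12D^2)$.*

*The running time is polynomial in $1/\delta$ and the input length.*

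The *tests* associated with these points are the whole space and the sets $\{x:\pm\phi_l(x)>\tau\}$, where $l$ is a coordinate and $\tau\ge0$. On the given points, it is enough to try $\tau=0$ and $\tau=|\phi_l(x_i)|$. All comparisons become rational after squaring.

Let $K=\lceil48D^3/\delta^2\rceil$. The method is as follows.

1. Start with $f\equiv0$.
2. Call a level set $C=\{i:f(X_i)=k/K\}$ *large* if $|C|\ge\delta N/(K+1)$. Apply Lemma 1 to the points of each large level set.
3. Look for a large level set $C$, with value $k/K$, and one of its tests $T$ such that
$$
\Big|\sum_{i\in C,\ X_i\in T}(S_i-k/K)\Big|\ge\frac{|C|}{K}.
$$
If there is none, output $f$. Otherwise move $f$ by $1/K$, in the direction of this sum, on $\{x\in T:f(x)=k/K\}$. Then return to step 2.

The values of $f$ stay in $\{0,1/K,\dots,1\}$. Each update lowers $\sum_i(S_i-f(X_i))^2$ by at least $2|C|/K^2-|C|/K^2=|C|/K^2$. Hence there are at most $K^2(K+1)/\delta$ updates. To score a new point, one replays them in order.

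## 6. Discussion

We comment on the meaning of the results for soft label PU learning, and on their relation to bounded label noise.

### 6.1. Consequences for training and validation

The metric $AUC_{SPU}$ remains a sound objective, by Theorem 2. The difficulty lies in finding a model that optimizes it. Theorem 4 covers boosted trees, neural networks and the cross-entropy method of [1], provided that they run in polynomial time. An efficient second-order guarantee therefore needs an assumption beyond Assumptions 1–3.

The result is a worst-case statement. The hard distributions have high dimension and a very irregular link, and $B$ grows as $\zeta$ decreases. Our method has a large polynomial cost, its output is not linear, and we make no empirical claim for it.

### 6.2. Comparison with bounded label noise

One could try to insert a hard Massart instance at a single level $\theta$. Assumption 3 gives that level mass $O(\epsilon)$, so the resulting loss is only $O(\epsilon^2)$. One could instead suppose that every level is as hard as it can be separately. This predicts the coefficient $2\int\max\{G(\theta,0),G(\theta,1)\}\,dF(\theta)$, which is $3/4$ for uniform $F$. The true coefficient is $1/2$. The difference arises because all levels share one linear score.

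## 7. Conclusion

We have determined what approximate monotonicity of soft labels costs an efficient learner when the optimal ranking is linear. The loss is at most second order with unlimited computation. Under the continuous LWE assumption, it is first order in polynomial time, with coefficient $\Gamma(F)$. Whether this coefficient can be attained efficiently by a linear score remains open.

---

The appendices prove Theorem 1, Theorem 2, Lemma 1, Theorem 3 and Theorem 4, in that order. We use three facts throughout.

**(F1)** We have $0\le G(\theta,v)\le\min(1,M|v-\theta|)$. The function $G$ is $M$-Lipschitz in $v$ and $2M$-Lipschitz in $\theta$, and it does not decrease as $v$ moves away from $\theta$. These properties follow from its definition.

**(F2)** Suppose that a distribution $\nu$ gives every interval the same probability as $F$, up to an error $\alpha$. By Fubini's theorem, the integral of $|v-t|\,d\nu(t)$ over $t$ strictly between $\theta$ and $v$ is within $\alpha|v-\theta|$ of $|v-\theta|G(\theta,v)$.

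**(F3)** Suppose that a family of $[0,1]$-valued functions of two observations has at most $\mathcal N$ restrictions to any $\lfloor N/2\rfloor$ pairs. Then the expected maximum deviation between the average over all pairs of a sample and the expectation is $O(\sqrt{\log(2\mathcal N)/N})$. This is the standard reduction to independent pairs followed by symmetrization [23].

## Appendix A. Proof of Theorem 1

**Upper bound.** We show by induction that a plan on a run of $F$-mass $p$ has value at most $p^2/2$. Let the selected block have mass $\mu$, and let the runs on its two sides have masses $a$ and $b$. Since $G(\theta,v)\le|F(v)-F(\theta)|$, the block contributes at most $\mu\max(a,b)+\mu^2/2$. Adding $a^2/2+b^2/2$ gives at most $(a+\mu+b)^2/2$. Thus $V_J\le1/2$.

**Lower bound.** For a run $(s,t]$ of mass $p$, we have $G(s,t)+G(t,s)=p$. If $G(s,t)\ge p/2$, select the leftmost block with target $t$. Otherwise select the rightmost block with target $s$. By (F1), a selected block of mass $\mu$ contributes at least

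$$
\mu\Big(\frac p2-\frac{2M}J\Big)\ge\frac{p^2-(p-\mu)^2}{4}-\frac{2M\mu}{J}.
$$

Summing gives $V_J\ge1/4-2M/J$, so $\Gamma(F)\ge1/2$.

**Nonincreasing density.** Let $p(\cdot)$ now denote the density, and put $\mathcal U(s,t)=\int_s^tG(x,t)\,dF(x)$. This is the value obtained on $(s,t]$ by always selecting the leftmost block with target $t$. By (2), $2\,\mathcal U(0,1)$ equals the right side of (3). We show by induction that no plan on $(s,t]$ exceeds $\mathcal U(s,t)$.

For $x<y$, direct differentiation gives

$$
\partial_yG(x,y)=\frac{G(y,x)}{y-x},\qquad -\partial_xG(y,x)=\frac{G(x,y)}{y-x}.
$$

Since the density is nonincreasing,

$$
p(x)G(y,x)\ge\tfrac12p(x)p(y)(y-x)\ge p(y)G(x,y).
$$

Therefore, for $s\le a\le b$,

$$
\begin{aligned}
\int_a^bG(y,s)\,dF(y)&=\int_a^b\!\!\int_s^y\frac{p(y)G(x,y)}{y-x}\,dx\,dy\\
&\le\int_a^b\!\!\int_s^y\frac{p(x)G(y,x)}{y-x}\,dx\,dy=\mathcal U(s,b)-\mathcal U(s,a).
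\end{aligned} \tag{4}
$$

Let $(a,b]$ be the selected block. If its target is $t$, the induction hypothesis bounds the value by $\mathcal U(s,a)+\mathcal U(a,t)$. If its target is $s$, the induction hypothesis and (4) bound the value by $\mathcal U(s,b)+\mathcal U(b,t)$. By the monotonicity in (F1), both sums are at most $\mathcal U(s,t)$. ∎

## Appendix B. Proof of Theorem 2

Since $r_g(x,x')+r_g(x',x)=1$, the quantity $\mathbb E[S(1-S')r_g]$ equals $\frac12\mathbb E[(m-m')r_g]$ plus a constant independent of $g$. For linear $g$, the value of $r_g$ is determined by the sign of a linear function of $X-X'$. Let $g^*(x)=w\cdot x$. By Sauer's lemma, (F3) and Markov's inequality, with probability at least $0.9$,

$$
\mathbb E[(m-m')(r_{\hat g}-r_{g^*})]\le\alpha,\qquad\alpha=O\big(\sqrt{d\log N/N}\big).
$$

Put $\Delta=h(\eta)-h(\eta')$ and $q=|r_{\hat g}-r_{g^*}|\in[0,1]$. Assumption 1 gives $\Delta(r_{\hat g}-r_{g^*})=|\Delta|q$. Assumption 2 then gives $\mathbb E[(|\Delta|-2\epsilon)q]\le\alpha$. Moreover,

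$$
|\Delta|\le2(|\Delta|-2\epsilon)+4\epsilon\,I(|\Delta|<4\epsilon),
$$

and Assumption 3 gives $\mathbb P(|\Delta|<4\epsilon)\le8M\epsilon/C_h+2B\epsilon$. Hence

$$
C_hL(\hat g)\le\tfrac12\mathbb E[|\Delta|q]\le\alpha+(16M/C_h+4B)\epsilon^2 .
$$

The theorem follows from (1). ∎

## Appendix C. Proof of Lemma 1

Multiply the vectors $\bar x_i$ by a common denominator. They become nonzero integer vectors of norm at most $2^b$, where $b$ is polynomial in the input length. Put $\delta_0=\delta/D$ and $\lambda=\delta_0/(3D)$.

The procedure runs in phases. At the start of a phase, let the $n_0$ remaining vectors span a space $W$ of dimension $k$. Choose $k$ coordinates whose projection is injective on $W$, and regard the vectors as $z_i\in\mathbb Z^k$. The scaling and the projection are absorbed into $A$ at the end.

Start the phase with $A=I$. Always take $\rho$ to be the $(\lfloor\delta_0n_0\rfloor+1)$-th largest value of $\|Az_i\|$. For fixed $A$, this choice minimizes

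$$
\Psi(A,\rho)=\frac1{n_0}\sum_i\ln\max\Big(1,\frac{\|Az_i\|^2}{\rho^2}\Big)+\delta_0\ln\rho^2-\frac{2\delta_0}{k}\ln|\det A|.
$$

Indeed, $\Psi$ is convex in $\ln\rho^2$, and its slope changes sign at this value. Comparing with $\rho=2^b$ shows that initially $\Psi\le2b\delta_0$.

Let $\phi_i=Az_i/\max(\rho,\|Az_i\|)$ and $\Sigma=n_0^{-1}\sum_i\phi_i\phi_i^\top$. If $\Sigma\succeq(\lambda/2)I$, stop the whole procedure. Otherwise find a nonzero rational $y$ with $y^\top\Sigma y\le\lambda\|y\|^2$. Since $\|\Sigma\|\le1$, an approximate eigenvector with $O(\log(D/\lambda))$ bits per entry suffices. Replace $A$ by $(I+yy^\top/\|y\|^2)A$.

This update doubles the determinant. With $\rho$ fixed, it multiplies the $i$-th maximum in $\Psi$ by at most $1+3\langle y,\phi_i\rangle^2/\|y\|^2$. Thus $\Psi$ changes by at most

$$
3\lambda-\frac{2\delta_0\ln2}{k}\le-\frac{\delta_0}{3D}.
$$

Updating $\rho$ can only lower it further. Unless the procedure has stopped, after $O(bD)$ updates we have $\Psi<0$, and hence $\rho^k<|\det A|$.

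At that point the vectors with $\|Az_i\|\le\rho$ span a proper subspace. Otherwise $k$ of them would have a nonzero integer determinant, and Hadamard's inequality would give $|\det A|\le\rho^k$. Discard the other vectors, of which there are at most $\delta_0n$, and begin a new phase.

The dimension falls at each new phase and cannot reach zero. So the procedure stops within $D$ phases. At most $D\delta_0n=\delta n$ points are discarded or clipped, which proves (a). The stopping rule and $n_0\ge n/2$ give (b), because $\lambda/4=\gamma$. Each matrix is a product of polynomially many matrices with short rational entries, so all bit lengths are polynomial. ∎

## Appendix D. Proof of Theorem 3

The running time was bounded in Section 5. We first derive an inequality for each level set, and then compare different level sets.

### D.1. Reduction to a finite distribution

A test $\{\pm\phi_l>\tau\}$ is given by the three conditions

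$$
\mathrm{dist}(\bar x,W)^2\le0,\qquad\pm(A\bar x)_l>\tau\rho,\qquad(A\bar x)_l^2>\tau^2\|A\bar x\|^2 .
$$

Each is a polynomial inequality of degree at most two. By Sauer's lemma, all possible tests have at most $(N+1)^{O(D^2)}$ restrictions to any $N$ points. Let $\mathcal F$ be the class of scores obtainable by at most $K^2(K+1)/\delta$ updates with such tests. This class does not depend on the data, and it has at most $(N+1)^{\mathrm{poly}(d,1/\delta)}$ restrictions to $N$ points.

For a suitable $N=\mathrm{poly}(d,1/\delta)$, the following statements hold together with probability at least $0.9$.

- For every level set $C$ of every $g\in\mathcal F$ and every test $T$,
$$\Big|\sum_{i\in C,\,X_i\in T}(S_i-m(X_i))\Big|\le\frac{\delta N}{K(K+1)}.$$
This is Hoeffding's inequality conditional on the features, with a union bound.
- For every $g\in\mathcal F$, the value $L(g)$ is within $\delta$ of its value under the empirical distribution, by (F3).
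- The empirical distribution function of $\eta(X_i)$ is uniformly within $\delta$ of the true one, by the Dvoretzky–Kiefer–Wolfowitz inequality.

Fix such a sample. By the stopping rule, each large level set $C$ of the output, with value $f_C$, and each of its tests $T$ satisfy

$$
\Big|\sum_{i\in C,\ X_i\in T}(m(X_i)-f_C)\Big|\le\frac{2|C|}K. \tag{5}
$$

Define a distribution $Q$ on the sample. Choose a large level set $C$ with probability proportional to $|C|$. Then choose $i\in C$ with probability proportional to the weight $\omega(X_i)$ computed for $C$. By Lemma 1(a), the second choice is within total variation $\delta$ of the uniform one. The small level sets contain at most $\delta N$ points, so $Q$ is within $2\delta$ of the empirical distribution. Writing $L_Q$ for the loss under $Q$, we obtain

$$
L(f)\le L_Q(f)+5\delta. \tag{6}
$$

For the rest of this appendix, expectations are under $Q$.

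### D.2. One level set

Let $Z=w\cdot X$ and $u=h(\eta)$. For a large level set $C$, define

$$
c_C=\mathbb E[Z\mid C],\qquad \sigma_C=\mathbb E[(Z-c_C)_+\mid C]=\mathbb E[(c_C-Z)_+\mid C],\qquad\theta_C=\psi(c_C).
$$

In this subsection we condition on $C$ and drop the subscript from $c,\sigma,\theta$. Sums are over $i\in C$.

We have $\phi_l=\int_0^1[I(\phi_l>\tau)-I(-\phi_l>\tau)]\,d\tau$. So (5) and the choice of $K$ give

$$
\Big\|\sum_i\phi(X_i)(m(X_i)-f_C)\Big\|\le\frac{4\sqrt D\,|C|}{K}\le\delta\gamma|C|.
$$

Since $A$ is injective on $W$, there is a vector $y$ with $\omega(x)(w\cdot x-c)=\langle y,\phi(x)\rangle$ for all $x$. Lemma 1(b) and $\|\phi\|\le1$ give $\sum_i|\langle y,\phi(X_i)\rangle|\ge\gamma|C|\,\|y\|$. Combining the two estimates,

$$
|\mathbb E[(Z-c)(m-f_C)]|\le\delta\,\mathbb E|Z-c|=2\delta\sigma .
$$

Because $\mathbb E[Z-c]=0$, we may replace $f_C$ by $h(\theta)$. Replacing $m$ by $u$ costs at most $2\epsilon\sigma$. The product $(Z-c)(u-h(\theta))$ is nonnegative by monotonicity. With $\kappa=2(\epsilon+\delta)/C_h$, we conclude that

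$$
\mathbb E\big[|Z-c|\,|u-h(\theta)|\big]\le C_h\kappa\sigma,\qquad
\mathbb E\big[|Z-c|\,|\eta-\theta|\big]\le\kappa\sigma. \tag{7}
$$

We need two consequences:

$$
\mathbb E|u-h(\theta)|\le C_h\kappa,\qquad\mathbb E|\eta-\theta|\le\kappa, \tag{8}
$$

$$
\psi(c+\sigma/2)-\psi(c-\sigma/2)\le2\kappa. \tag{9}
$$

Both are trivial if $\sigma=0$, so let $\sigma>0$. On $\{Z>c\}$, both $|Z-c|$ and $|u-h(\theta)|$ are nondecreasing in $Z$. Chebyshev's association inequality gives

$$
\mathbb E\big[|Z-c|\,|u-h(\theta)|\,I(Z>c)\big]\ge\sigma\,\mathbb E\big[|u-h(\theta)|\ \big|\ Z>c\big]\ge\sigma\,\mathbb E\big[|u-h(\theta)|\,I(Z>c)\big].
$$

The same holds on $\{Z<c\}$, and adding the two inequalities proves (8). Next, each of the events $\{Z\ge c+\sigma/2\}$ and $\{Z\le c-\sigma/2\}$ contributes at least $\sigma/2$ to $\mathbb E|Z-c|$. So the second expectation in (7) is at least $\sigma/2$ times the left side of (9). This proves (9).

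Taking $T$ to be the whole space in (5) gives $|\mathbb Eu-f_C|\le\epsilon+2\delta$. With (8), this yields

$$
|f_C-h(\theta_C)|\le3\epsilon+4\delta\le2C_h\kappa. \tag{10}
$$

Hence $\mathbb E|u-f|\le5\epsilon+6\delta$ in every large level set, and therefore also without conditioning. When $f\le f'$, we have $(u-u')_+\le(u-f)_++(f'-u')_+$. It follows that $C_hL_Q(f)\le\mathbb E|u-f|$. Together with (6) and (1), this proves part (1).

### D.3. The leading term of the loss

Now assume that Assumption 3 holds and $\delta\le\epsilon^2$. Then $\kappa=(2+o(1))\epsilon/C_h$. Let $\Theta=\theta_C$ for the random level set $C$, and put $R=|\eta-\Theta|$ and $s=\sqrt\kappa$. By (8), $Q(R>s)\le s$. The distribution function of $\eta$ under $Q$ is within $B\epsilon+3\delta$ of $F$. Since $F$ is Lipschitz,

$$
Q(\Theta\in E)=\int_EdF+o(1)\quad\text{uniformly over intervals }E. \tag{11}
$$

Consider two independent draws. Only pairs with $f\le f'$ contribute to $L_Q(f)$, and (10) gives $\Theta\le\Theta'+4\kappa$ for these pairs. Given their level sets, their expected loss is at most $6\kappa$, by (8). Thus, by (11), pairs with $|\Theta-\Theta'|\le2s$ contribute $o(\kappa)$.

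For small $\epsilon$, all other contributing pairs have $\Theta'>\Theta+2s$. They satisfy

$$
(\eta-\eta')_+\le(\eta-\Theta')_++(\Theta-\eta')_++R'\,I(R>s)+R\,I(R'>s).
$$

Indeed, the left side vanishes if $R,R'\le s$, and otherwise the triangle inequality applies. The last two terms have total expectation at most $2\kappa s$. Exchange the two draws in the second term, and apply (F2) with (11). This gives

$$
\begin{aligned}
L_Q(f)&\le\mathbb E\big[|\eta-\Theta'|\,I(\Theta'\text{ is strictly between }\Theta\text{ and }\eta)\big]+o(\kappa)\\
&=\mathbb E[R\,G(\Theta,\eta)]+o(\kappa).
\end{aligned} \tag{12}
$$

### D.4. The link determines a plan

Fix $J$, and include $0$ in the first block. Let $[z_-,z_+]$ be the convex hull of the support of $Z$. Let $I_j$ be the interval of those $z\in[z_-,z_+]$ for which $\psi(z)$ lies in block $j$, and let $\ell_j$ be its length.

In every run, select a block with the largest $\ell_j$. Let $(a_j,b_j]$ be the run in which block $j$ is selected. A block adjacent to this run was selected earlier, from a run containing $j$. Its interval therefore has length at least $\ell_j$. As the target $v_j$, choose the endpoint $v\in\{a_j,b_j\}$ for which the supremum of $G(\theta,v)$ over block $j$ is larger. This defines a plan.

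Call a level set $C$, with $\theta_C$ in block $j$, *exceptional* if $J\sigma_C\ge\ell_j$. Cut $I_j$ into $2J$ equal pieces. If two exceptional level sets have their centers $c_C$ in the same piece, (9) shows that their values $\theta_C$ differ by at most $2\kappa$. So the exceptional values of $\Theta$ lie in $2J^2$ intervals of length $2\kappa$. By (11) they have probability $o(1)$, and by (8) they contribute $o(\kappa)$ to (12).

Now let $C$ be any other level set, with $\theta_C$ in block $j$. By (7), the points with $|Z-c_C|>J\sigma_C$ contribute at most $\kappa/J$ to $\mathbb E[R\mid C]$. The remaining points satisfy $|Z-c_C|<\ell_j$. The segment from $c_C$ to such a $Z$ cannot contain the whole interval of a block adjacent to $(a_j,b_j]$. Hence $a_j-1/J\le\eta\le b_j+1/J$. By (F1) and the choice of $v_j$,

$$
G(\theta_C,\eta)\le G(\theta,v_j)+3M/J\quad\text{for every }\theta\text{ in block }j.
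$$

Apply (8) within each level set, and sum over the blocks using (11). We obtain

$$
\mathbb E[R\,G(\Theta,\eta)]\le\kappa\Big(V_J+\frac{3M+1}{J}+o(1)\Big).
$$

Here $V_J\le\Gamma(F)/2$, and $o(1)$ depends only on $\epsilon,M,B,C_h,J$. Let $\epsilon\to0$ and then $J\to\infty$. With (12), (6) and (1), this proves part (2). ∎

## Appendix E. Proof of Theorem 4

We construct two populations that cannot be told apart efficiently. We then place a copy of them at every level, following a plan.

### E.1. Two indistinguishable populations

**Lemma 2.** *Fix $\delta\in(0,1)$. For large $n$, there are two $\mathrm{poly}(n)$-time samplers that use the samples of Assumption 4 and output points of a finite set $\Omega\subset\mathbb Q^n$ of polynomial bit length. Up to total variation $2^{-\Omega(n)}$, their output laws $\mathcal D_0,\mathcal D_1$ have the following properties.*

*In the null case, $\mathcal D_0=\mathcal D_1$. In the planted case, for every $\mathbf s$ there is a polynomial $P$ of degree $O(\sqrt n)$, with no zero on $\Omega$, such that $H=\{P>0\}$ satisfies*

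$$
\mathcal D_0(H)=0,\qquad\mathcal D_1(H)\ge1-\delta,\qquad\mathcal D_1(x)\le(1+\delta)\mathcal D_0(x)\ \text{ for }x\notin H. \tag{13}
$$

*Proof.* Put $\tau=\delta/10$, and choose a constant $\Delta\in(0,1)$ with $96\Delta^2/\tau^3\le\delta$. Implicit constants may depend on $\delta$.

Write $\mathbf g=r\xi$ with $r=\|\mathbf g\|$. Then $\xi$ is uniform on the sphere and independent of $r$. Let $a=2\sqrt n\langle\mathbf s,\xi\rangle$. This variable has a unimodal density bounded by $O(1)$, and $\mathbb Ea^2=4$. In the planted case, $t=ar+e\pmod1$. Set $\varrho=n^{-5/2}$. We may condition on $|e|\le\varrho$, which changes each sample by $2^{-\Omega(n)}$ in total variation.

*The samplers.* Define

$$
I_0=[\sqrt n,\sqrt n+\Delta],\qquad a_0=\frac1{2\Delta},\qquad E_k=\Big\{\frac{k+\tau}{r}:r\in I_0\Big\},\qquad E=\bigcup_{k\in\mathbb Z}E_k .
$$

Let $\mathcal B$ be the set of endpoints of the intervals $E_k$ that lie in $[-a_0-1,a_0+1]$. It has $O(\sqrt n)$ elements, each of absolute value at least $\tau/(\sqrt n+1)$.

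Form $I_1$ from $[\sqrt n+2\tau\Delta,\sqrt n+\Delta-2\tau\Delta]$ by deleting every $r$ with $\mathrm{dist}(pr,\mathbb Z)\le n^{-2}$ for some $p\in\mathcal B$. Each $p$ deletes length $O(n^{-3/2})$. Thus $|I_1|=(1-4\tau-o(1))\Delta$. Neither $I_0$ nor $I_1$ depends on $\mathbf s$.

Sampler $\beta\in\{0,1\}$ first uses rejection sampling to make $r$ uniform on $I_\beta$. This succeeds with constant probability, since the density of $r$ is bounded below on $I_0$. Sampler 0 then accepts if $t$ is within $\varrho$ of $\tau$ modulo one. Sampler 1 accepts if $t$ is within $\varrho$ of $0$ modulo one. Each outputs $\tilde\xi$, obtained by rounding the coordinates of $\xi$ to multiples of $n^{-5}$. In the null case, $\xi$ is independent of $(r,t)$, so the two output laws agree.

For the planted case, let $\Phi(y)=\mathbb P(\mathrm{dist}(y+e,\mathbb Z)\le\varrho)/(2\varrho)$. This function has period one and integral one over a period. It vanishes when $\mathrm{dist}(y,\mathbb Z)>2\varrho$. Before rounding, sampler $\beta$ has density $W_\beta(a)/\mathbb EW_\beta(a)$ relative to the uniform law on the sphere, where

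$$
W_0(a)=\int_{I_0}\Phi(ar-\tau)\,dr,\qquad W_1(a)=\int_{I_1}\Phi(ar)\,dr .
$$

For fixed $r\in I_0$, the variable $ar$ has a unimodal density bounded by $O(n^{-1/2})$. Its density modulo one is therefore $1+O(n^{-1/2})$. Consequently $\mathbb EW_\beta=(1+o(1))|I_\beta|$, and for large $n$,

$$
\mathbb EW_0\le(1+\delta)\,\mathbb EW_1,\qquad\mathbb EW_1\ge\Delta/2. \tag{14}
$$

Each trial is accepted with probability $\Omega(\varrho)$, so $n^4$ trials suffice except with probability $2^{-\Omega(n)}$. Using polynomially many bits of precision adds an error of the same order.

*Comparison of the densities.* We make three observations.

(i) If $\mathrm{dist}(a,E)>2n^{-3}$, then $W_0(a)=0$. Indeed, $\Phi(ar-\tau)>0$ requires $|a-(k+\tau)/r|\le2\varrho/r$ for some $k$.

(ii) If $|a|\ge a_0$, then $W_1(a)\le W_0(a)$. In this case $|\tau/a|\le2\tau\Delta$, so $I_1\subseteq I_0-\tau/a$. The claim follows because $W_0(a)=\int_{I_0-\tau/a}\Phi(ar)\,dr$.

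(iii) If $|a|<a_0$ and $\mathrm{dist}(a,E)\le\varrho/4$, then $W_1(a)\le W_0(a)$. Suppose first that $a$ is within $\varrho/4$ of $\mathcal B$. For $r\in I_1$,

$$
\mathrm{dist}(ar,\mathbb Z)\ge n^{-2}-(\sqrt n+1)\varrho/4>2\varrho,
$$

so $W_1(a)=0$. Otherwise $a$ lies in some $E_k$, at distance more than $\varrho/4$ from both endpoints. Then the interval $aI_0-\tau$ contains $[k-2\varrho,k+2\varrho]$, and $W_0(a)\ge1/|a|$. On the other hand, $aI_1$ lies in an interval of length less than one, so $W_1(a)\le1/|a|$.

*The polynomial.* Let $\tilde a=2\sqrt n\langle\mathbf s,\tilde\xi\rangle$, so that $|\tilde a-a|\le2n^{-4}$. Define

$$
H=\{\tilde\xi\in\Omega:\ |\tilde a|<a_0+\tfrac12,\ \ \mathrm{dist}(\tilde a,E)>\varrho/8\}.
$$

The condition says that $\tilde a$ belongs to a union of $O(\sqrt n)$ intervals. Since $\Omega$ is finite, some polynomial in $\tilde a$ of degree $O(\sqrt n)$ is positive on $H$ and negative on $\Omega\setminus H$.

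If $\tilde\xi\in H$, observation (i) applies to every $\xi$ that rounds to it. Hence $\mathcal D_0(H)=0$. If $\tilde\xi\notin H$, then (ii) or (iii) applies to every such $\xi$. With (14), this proves the last part of (13).

It remains to bound $\mathcal D_1(H^c)$. Suppose that $|a|\le\tau/(2\Delta)$ and $W_1(a)>0$. Then all of $aI_0$ is within $\tau/2+2\varrho$ of one integer. Thus $\mathrm{dist}(a,E)\ge\tau/(3\sqrt n+3)$, and $\tilde\xi\in H$. For $|a|>\tau/(2\Delta)$, we have $W_1(a)\le\Delta+1/|a|\le3\Delta/\tau$. By (14) and Chebyshev's inequality,

$$
\mathcal D_1(H^c)\le\frac6\tau\,\mathbb P\Big(|a|>\frac\tau{2\Delta}\Big)\le\frac{96\Delta^2}{\tau^3}\le\delta.\qquad∎
$$

### E.2. Every plan is realized by a link

**Lemma 3.** *Consider a plan in which block $j$ has right endpoint $\theta_j$ and target $v_j$. For every $\Lambda\ge1$, there are a nondecreasing $\psi:\mathbb R\to[0,1]$ and affine maps $z_j$ such that*

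$$
\psi(z_j(y))=\theta_j\ \text{ for }y\in[-\Lambda,-1],\qquad\psi(z_j(y))=v_j\ \text{ for }y\in[1,\Lambda].
$$

*Proof.* For each run $(s,t]$ we construct such a function with values in $[s,t]$, by induction. For an empty run, take the constant $s=t$. The requirements for a run involve only a bounded set of arguments. An increasing affine change of variable moves this set into any prescribed open interval, and we make such a change whenever we reuse a construction.

Let $j$ be the selected block, and let $\psi_L,\psi_R$ be the functions for the runs on its left and right.

- If $v_j=t$, use $\psi_L$ on $(-\infty,-\Lambda)$, the value $\theta_j$ on $[-\Lambda,-1]$, $\psi_R$ on $(-1,1)$, and $t$ on $[1,\infty)$. Set $z_j(y)=y$.
- If $v_j=s$, use $s$ on $(-\infty,-1]$, $\psi_L$ on $(-1,1)$, the value $\theta_j$ on $[1,\Lambda]$, and $\psi_R$ on $(\Lambda,\infty)$. Set $z_j(y)=-y$.

In both cases the resulting function is nondecreasing. ∎

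### E.3. The hard distribution

Note that $M\ge1$. Fix a rational $0<\delta\le\zeta/(44M)$, and choose $J$ with $2V_J\ge\Gamma(F)-\zeta/4$. Below, $o(1)$ refers to $\epsilon\to0$ with these constants fixed.

Take an optimal plan on $J$ blocks and cut each block into $\lceil1/\epsilon\rceil$ equal parts, called *levels*. The same targets form a plan on the levels: select the parts of each block in succession, starting with the one farthest from its target. Let level $j$ have right endpoint $\theta_j$, target $v_j$ and $F$-mass $\mu_j$. Call it *active* if $\theta_j\in[\delta,1-\delta]$ and $|v_j-\theta_j|\ge\delta$. By (F1),

$$
\sum_{j\text{ active}}\mu_jG(\theta_j,v_j)\ge V_J-3M\delta-o(1). \tag{15}
$$

We treat $\mu_j$, $\epsilon$ and $C_h$ as rational. This is achieved by arbitrarily small perturbations, decreasing $\epsilon$ and increasing $C_h$, and the final inequalities have slack. None of these constants depends on $n$.

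For an active level, set

$$
s_j=\mathrm{sign}(v_j-\theta_j),\qquad q_j=\frac{2\epsilon}{(1+\delta)(C_h|v_j-\theta_j|+\epsilon)}.
$$

For other levels, set $s_j=q_j=0$. On active levels,

$$
(1-\delta-o(1))\frac{2\epsilon}{C_h}\le q_j|v_j-\theta_j|\le\frac{2\epsilon}{C_h}. \tag{16}
$$

An example is generated in three steps.

1. Draw a level $j$ with probability $\mu_j$, a bit $\beta$ with mean $q_j$, and a point $\tilde\xi$ from sampler $\beta$ of Lemma 2.
2. Let $X$ have one group of coordinates per level. Group $j$ contains all monomials of $\tilde\xi$ up to the degree bound in Lemma 2, including the constant. The other groups are zero.
3. Put $S=C_hv_j$ if $\beta=1$, and $S=C_h\theta_j-s_j\epsilon$ if $\beta=0$.

The dimension is $d=2^{O(\sqrt n\log n)}$, and each coordinate has $\mathrm{poly}(n)$ bits. For $\epsilon<C_h\delta/2$, the probabilities $q_j$ and the soft labels lie in $[0,1]$.

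We check Assumptions 1–3 in the planted case, using the exact laws $\mathcal D_0,\mathcal D_1$. Scale $P$ so that $1\le|P|\le\Lambda$ on $\Omega$, and apply Lemma 3. There is a single $w$ with $w\cdot X=z_j(P(\tilde\xi))$ at every level $j$. Define $\eta(X)=\psi(w\cdot X)$. Then Assumption 1 holds, with $\eta=v_j$ on $H$ and $\eta=\theta_j$ off $H$.

On $H$, (13) forces $\beta=1$, so $m(X)=C_hv_j$. Off $H$, (13) gives $\mathbb P(\beta=1\mid X)\le(1+\delta)q_j$. At an active level, it follows that

$$
s_j\big(m(X)-C_h\theta_j\big)=-\epsilon+\mathbb P(\beta=1\mid X)\,(C_h|v_j-\theta_j|+\epsilon)\in[-\epsilon,\epsilon].
$$

At other levels, $m(X)=C_h\theta_j$. Thus Assumption 2 holds with $h(t)=C_ht$.

Finally, $\eta$ differs from $\theta_j$ with probability at most $\max_jq_j\le2\epsilon/(C_h\delta)$, and the levels have width at most $\epsilon$. So Assumption 3 holds with $B=M+1+2/(C_h\delta)$.

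The true label can be chosen to respect the PU convention. For small $\epsilon$ we have $\mathbb P(S=1\mid X)\le\eta(X)$, so $Y$ can be coupled with $S$ in such a way that $S=1$ implies $Y=1$. If $C_h<1$ and $\epsilon\le(1-C_h)\delta$, then also $m\le\eta$. In that case we may replace $S$ by a Bernoulli variable with mean $S$ and arrange that it is at most $Y$. Nothing else in the proof changes.

### E.4. The reduction

Let $\eta^\circ=v_j$ if $\beta=1$, and $\eta^\circ=\theta_j$ otherwise. The reduction knows $\eta^\circ$ for each example that it generates. It can therefore estimate

$$
L^\circ(f)=\mathbb E[(\eta^\circ-\eta^{\circ\prime})_+\,r_f]
$$

for any score $f$ that it can evaluate.

**Planted case.** The values $\eta^\circ$ and $\eta$ differ only if $\beta=1$ and $\tilde\xi\notin H$. By (13) and (16), $\mathbb E|\eta^\circ-\eta|\le2\delta\epsilon/C_h$. Hence a score that meets the bound in Theorem 4 satisfies

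$$
L^\circ(f)\le(\Gamma(F)-\zeta+4\delta)\,\epsilon/C_h. \tag{17}
$$

**Null case.** Now $X$ is independent of $\beta$ given the level. Let $A_{jk}$ be the mean of $(\eta^\circ-\eta^{\circ\prime})_+$ given that the two levels are $j$ and $k$. The conditional means of $r_f$ for the level pairs $(j,k)$ and $(k,j)$ add up to one. Thus every score satisfies

$$
L^\circ(f)\ge\sum_{j<k}\mu_j\mu_k\min(A_{jk},A_{kj}).
$$

By (16), $A_{kj}-A_{jk}\ge\theta_k-\theta_j-4\epsilon/C_h$. The pairs with $0<\theta_k-\theta_j<4\epsilon/C_h$ have total mass $O(\epsilon)$. Replacing the minimum by $A_{jk}$ therefore changes the sum by $O(\epsilon^2)$. Keeping only the events in which exactly one of the two bits equals one, we get

$$
A_{jk}\ge(1-o(1))\big[q_j(v_j-\theta_k)_++q_k(\theta_j-v_k)_+\big]\qquad(j<k).
$$

Summing, and then using (F2), (16) and (15), gives

$$
\begin{aligned}
L^\circ(f)&\ge(1-o(1))\sum_j\mu_jq_j\sum_{k:\ \theta_k\text{ strictly between }\theta_j,\,v_j}\mu_k|v_j-\theta_k|-O(\epsilon^2)\\
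&\ge(2V_J-\delta-6M\delta-o(1))\,\epsilon/C_h .
\end{aligned} \tag{18}
$$

We have $5\delta+6M\delta\le\zeta/4$ and $2V_J\ge\Gamma(F)-\zeta/4$. So there is $\epsilon_0>0$, independent of $n$, such that for $\epsilon<\epsilon_0$ the bound (18) exceeds the bound (17) by at least $\zeta\epsilon/(4C_h)$.

Fix such an $\epsilon$, and suppose that an efficient learner contradicts the theorem. Run it on the generated examples. If it exceeds its time bound or returns no valid score, use a constant score. Estimate $L^\circ(f)$ from fresh pairs, to accuracy $\zeta\epsilon/(10C_h)$ with probability $0.99$. The number of pairs needed does not depend on $n$. Report "planted" if the estimate is below $(\Gamma(F)-7\zeta/8+4\delta)\epsilon/C_h$, or a sufficiently close rational number.

The total time and the number of generated examples are $2^{O(\sqrt n\log n)}$. The errors of size $2^{-\Omega(n)}$ in Lemma 2 therefore sum to a quantity that tends to zero with $n$. Up to this quantity, the test reports "planted" with probability at least $0.65$ in the planted case and at most $0.01$ in the null case. This contradicts Assumption 4. ∎
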